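# False Limits of the Two-Step Modulus-Based Matrix Splitting Iteration Method for Horizontal Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step modulus-based method for the horizontal linear complementarity problem can converge to a vector that is not a solution. We characterize the splittings for which this happens for some right-hand side. For the two-step SOR method with the usual parameter matrix and relaxation parameter $0<\alpha<2$, it cannot happen if $\nu<4/\alpha-2$, where $\nu$ is the spectral radius in the convergence theorem of Jia, Wang and Wang. Arbitrarily close to this bound, we construct uniquely solvable problems with $H_+$-matrices on which each sweep, used alone, converges to the solution from every initial vector. The two-step method also converges from every initial vector, but its limit is wrong for almost all of them.

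*2020 Mathematics Subject Classification.* 65F10, 90C33.

*Keywords.* Horizontal linear complementarity problem; two-step modulus-based method; false limit; sharp threshold.

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem HLCP$(A,B,q)$ asks for vectors $z,w$ with

$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0 .$$

The case $B=I$ is the linear complementarity problem (LCP).

Bai [1] introduced modulus-based matrix splitting methods for the LCP. Zhang [2] combined a forward and a backward sweep into a two-step method; see [3, 4] for further convergence conditions and [5] for a recent survey. Mezzadri and Galligani [6] extended the one-step method to the HLCP, and Zheng and Vong [7] widened its convergence conditions. Two-step methods for the HLCP are due to Jia, Wang and Wang [8] and to Zheng and Vong [9]. For $H_+$-matrices and $H$-compatible splittings, [8, Theorem 4.3] gives convergence when a certain spectral radius $\nu$ is less than one. Under a diagonal dominance condition, [8, Corollary 4.4] gives convergence of the two-step SOR (TMSOR) method for $0<\alpha<1$.

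These conditions are only sufficient, and the methods are also used outside them. For a one-step method the risk is limited to nonconvergence, because every limit solves the problem. In a two-step method the second sweep may undo the first, and then the iterates can settle at a point that is not a solution. We call such a point a *false limit*.

For linear systems, Benzi and Szyld [10] showed that alternating two convergent splittings need not give a convergent method. The linear version of the matrix $\Delta$ below appears in their work. In the linear case, however, a wrong fixed point cannot attract a neighbourhood, since the iteration is affine and also fixes the solution. Spurious fixed points of nonlinear multistage schemes are familiar for Runge–Kutta methods [11], and the exact convergence domain of SSOR for $H$-matrices was found by Neumaier and Varga [12]. We know of no study of false limits for modulus-based methods.

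In this paper we use false limits to bound possible improvements of [8]. Theorem 4.1 gives an exact criterion for their existence. For TMSOR with the parameter matrix used in the experiments of [8], it excludes them when $\nu<4/\alpha-2$. Our main result, Theorem 4.3, shows that this bound is sharp for every $\alpha\in(0,2)$. Just above it, the computed answer can be wrong for almost every initial vector even though all of the following hold:

- $A$ and $B$ are $H_+$-matrices, and the HLCP is uniquely solvable for every right-hand side;
- each of the two sweeps is by itself globally convergent for every right-hand side;
- on the problem at hand, the two-step iteration converges from every initial vector.

For $\alpha\ge1$ these examples also lie arbitrarily close to a bound below which convergence to the true solution is guaranteed.

Section 2 collects notation and lemmas. Section 3 recalls the method and defines false limits. Section 4 proves the theorems. Section 5 gives a $2\times2$ example and exact thresholds for the test matrices of [8].

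## 2. Preliminary results

Absolute values, maxima and inequalities are taken entrywise. We write $\rho(\cdot)$ for the spectral radius, and $A=D_A-L_A-U_A$ for the decomposition into diagonal, strictly lower and strictly upper parts. A matrix $A$ with positive diagonal is an $H_+$-matrix if and only if $\rho(D_A^{-1}|L_A+U_A|)<1$.

The letter $\Sigma$ denotes a diagonal matrix with diagonal entries $\pm1$. The *sign-real spectral radius* $\rho_0(X)$ of Rump [13] is the largest modulus of a real eigenvalue of any $X\Sigma$, or $0$ if there is none. We have $\rho_0(X)\le\rho(|X|)$, with equality if $X\ge0$ or $X\le 0$. Finally, put
$$\operatorname{sat}(s)=\tfrac12(|s+1|-|s-1|).$$

**Lemma 2.1.** [6] *Let $\Omega$ be a positive diagonal matrix, let $\gamma>0$, and put $C=A+B\Omega$, $E=A-B\Omega$. The formulas*
$$z=\gamma^{-1}(|x|+x),\qquad w=\gamma^{-1}\Omega(|x|-x)\tag{1}$$
*give a bijection from the solutions of $Cx+E|x|=\gamma q$ to those of HLCP$(A,B,q)$.*

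We therefore also call such an $x$ a solution. The next lemma is a standard fact about interval matrices; compare [14].

**Lemma 2.2.** *For $\Delta,E\in\mathbb R^{n\times n}$ the following are equivalent:*

*(i) $\Delta(y-x)=E(|y|-|x|)$ for some $x\ne y$;*

*(ii) $\Delta-E\Theta$ is singular for some diagonal $\Theta$ with $|\Theta|\le I$;*

*(iii) the numbers $\det(\Delta-E\Sigma)$ are neither all positive nor all negative.*

*Proof.* We can always write $|y|-|x|=\Theta(y-x)$ with $|\Theta|\le I$. Conversely, given $\Theta$ and $u$, the vectors $y=(\Theta|u|+u)/2$ and $x=(\Theta|u|-u)/2$ satisfy $y-x=u$ and $|y|-|x|=\Theta u$. Thus (i) and (ii) are equivalent. The determinant is affine in each entry of $\Theta$, so its range is the interval spanned by its values at the matrices $\Sigma$. □

**Lemma 2.3.** *Let $p(s)=\sum_{j\ge1}p_js^j$ be rational with no pole in $|s|\le1$. Suppose that $p_j\ge0$, that $p(1)=1$, and that two consecutive coefficients are positive. If $\Gamma>1$ is sufficiently close to $1$, then every real sequence satisfying*
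$$u_k=\Gamma\sum_{j=1}^kp_j\operatorname{sat}(u_{k-j})+\epsilon_k,\tag{2}$$
*with $\epsilon_k\to0$ geometrically, converges to $0$, $\Gamma$ or $-\Gamma$.*

*Proof.* We have $\limsup|u_k|\le\Gamma$. Hence $d_k=\Gamma\operatorname{sat}(u_k)-u_k$ satisfies $\limsup|d_k|\le\Gamma-1$. In terms of generating functions, $(1-p)u=pd+\epsilon$.

The only zero of $1-p$ in the closed unit disc is the simple zero $s=1$. So the coefficients of $(1-s)/(1-p(s))$ have a finite absolute sum $K$, and
$$\limsup|u_k-u_{k-1}|\le K(\Gamma-1).$$
Put $m=\lfloor1/(4K(\Gamma-1))\rfloor$ and $\tau=\sum_{j>m}p_j$. Since $\tau$ decays geometrically in $m$, we have $\Gamma(1-3\tau)>1$ for $\Gamma$ near $1$. Also, $p$ is real at only finitely many points of the unit circle, since otherwise it would be constant. We may therefore assume that $1-\Gamma p$ has no zero on that circle.

Suppose that $u_k\ge1$ infinitely often. For a sufficiently large such $k$ we have $u_{k-m},\dots,u_k\ge\frac12$, and then
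$$u_{k+1}\ge\tfrac12\Gamma(1-\tau)-\Gamma\tau-|\epsilon_{k+1}|\ge\tfrac12 .$$
By induction, $\lambda=\liminf u_k\ge\frac12$. Now (2) gives $\lambda\ge\Gamma\operatorname{sat}(\lambda)$, which forces $\lambda\ge\Gamma$. Thus $u_k\to\Gamma$. In the same way, $u_k\to-\Gamma$ if $u_k\le-1$ infinitely often.

Otherwise $|u_k|<1$ eventually, and $(1-\Gamma p)u$ is analytic in a disc of radius greater than one. The function $u$ has no pole inside the unit circle because $(u_k)$ is bounded, and none on it by the choice of $\Gamma$. Hence $u_k\to0$. □

## 3. The two-step method and its false limits

Let $A=M_A'-N_A'=M_A''-N_A''$ and $B=M_B'-N_B'=M_B''-N_B''$. We assume that $M'=M_A'+M_B'\Omega$ and $M''=M_A''+M_B''\Omega$ are nonsingular. Method 3.2 of [8] can then be written as follows.

**Method 3.1.** [8] *Starting from $x^{(0)}\in\mathbb R^n$, solve*
$$\begin{aligned}
M'\big(x^{(k+\frac12)}-x^{(k)}\big)&=\gamma q-Cx^{(k)}-E|x^{(k)}|,\\
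M''\big(x^{(k+1)}-x^{(k+\frac12)}\big)&=\gamma q-Cx^{(k+\frac12)}-E|x^{(k+\frac12)}|,
\end{aligned}\tag{3}$$
*and obtain $z^{(k+1)},w^{(k+1)}$ from (1).*

We write $x^{(k+1)}=\Phi(x^{(k)})$. The map $\Phi$ is continuous and piecewise affine.

**Remark 3.2.** Suppose that $A$ and $B$ have positive diagonals. The TMSOR method takes $M_A'=\alpha^{-1}D_A-L_A$ and $M_A''=\alpha^{-1}D_A-U_A$, and likewise for $B$. The case $\alpha=1$ is the two-step Gauss–Seidel method. Repeating only the first or only the second sweep gives the forward or backward one-step method (MSOR).

For the usual choice $\Omega=D_AD_B^{-1}$, put
$$P=I-D_A^{-1}A,\quad Q=I-D_A^{-1}B\Omega,\quad G=\tfrac12(P+Q)=L+U,\quad H=\tfrac12(P-Q),$$
where $L$ and $U$ are strictly lower and upper triangular. With $b=1-\alpha$ and $f=\frac\gamma2D_A^{-1}q$, one iteration $x\mapsto y\mapsto\Phi(x)$ is
$$\begin{aligned}
(I-\alpha L)y&=(bI+\alpha U)x+\alpha H|x|+\alpha f,\\
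(I-\alpha U)\Phi(x)&=(bI+\alpha L)y+\alpha H|y|+\alpha f .
\end{aligned}\tag{4}$$
We use the two quantities
$$\nu=\rho(|P|+|Q|),\qquad\hat\nu=\rho(\max(|P|,|Q|)).$$
For this $\Omega$, the spectral hypothesis of [8, Theorem 4.3] is $\nu<1$. The dominance inequality of [8, Corollary 4.4] says that $\max(|P|,|Q|)$ has row sums less than one.

**Definition 3.3.** A *false limit* is a fixed point $x$ of $\Phi$ that is not a solution. Equivalently, the intermediate vector $y$ differs from $x$. A false limit is *attracting* if $x$ and $y$ have no zero entry and $\rho(\Phi'(x))<1$.

The map $\Phi$ is affine near an attracting false limit. Such a limit therefore attracts a neighbourhood, and it persists under small changes of $A$, $B$, $q$ and the parameters.

**Remark 3.4.** The stopping quantity $\min(z^{(k)},w^{(k)})$ stated in [8] cannot detect a false limit, because it vanishes identically by (1). The difference $x^{(k+1)}-x^{(k)}$ cannot detect one either. One should test the residual $Az^{(k)}-Bw^{(k)}-q$, which equals $\gamma^{-1}M'(x^{(k)}-x^{(k+\frac12)})$.

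## 4. Main theorems

### 4.1. An exact criterion

**Theorem 4.1.** *Put $\Delta=M'+M''-C$. Method 3.1 has no false limit for any $q$ if and only if the numbers $\det(\Delta-E\Sigma)$ are all positive or all negative.*

*In particular, let $A$ and $B$ have positive diagonals, and let $0<\alpha<2$. Then TMSOR has a false limit for some $q$ if and only if*
$$\alpha\ge\alpha^*:=\frac2{1+\sigma},\qquad\sigma=\rho_0\big((D_A+D_B\Omega)^{-1}(A-B\Omega)\big).$$

*Proof.* A false limit corresponds to a pair $x\ne y$ with
$$M'(y-x)=\gamma q-Cx-E|x|,\qquad M''(x-y)=\gamma q-Cy-E|y| .$$
Subtraction gives $\Delta(y-x)=E(|y|-|x|)$. Conversely, if $x\neq y$ satisfy this relation, define $q$ by the first equation. The second then follows, so Lemma 2.2 proves the first assertion.

For TMSOR we have $\Delta=\delta D$, where $\delta=2/\alpha-1>0$ and $D=D_A+D_B\Omega$. If $\delta>\sigma$, then $\det(\delta I-D^{-1}E\Sigma)>0$ for every $\Sigma$. If $\delta\le\sigma$, choose $\Sigma$ such that $\sigma$ is an eigenvalue of $D^{-1}E\Sigma$. Then Lemma 2.2(ii) holds with $\Theta=(\delta/\sigma)\Sigma$. □

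In the terminology of [15], the criterion says that the pair $(M'+M''-2A,\ M'+M''-2B\Omega)$ has the column W-property.

**Corollary 4.2.** *Let $A$ and $B$ have positive diagonals, let $\Omega=D_AD_B^{-1}$, and let $0<\alpha<2$.*

*(i) If $\nu<4/\alpha-2$, then TMSOR has no false limit.*

*(ii) If $\alpha\ge1$ and $\hat\nu<2/\alpha-1$, then for every $q$ the solution is unique, and TMSOR converges to it from every initial vector.*

*Proof.* Part (i) follows from $\sigma=\rho_0(H)\le\rho(|H|)\le\nu/2$.

Part (ii) is the usual majorant argument. Since $|G|+|H|=\max(|P|,|Q|)$, there are $v>0$ and $\theta<1$ with $|b|v+\alpha(|G|+|H|)v\le\theta v$. Induction over the components in (4) shows that each sweep contracts the norm $\max_i|x_i|/v_i$ by the factor $\theta$. The fixed points of either sweep are exactly the solutions. □

### 4.2. Sharpness for $H_+$-matrices

**Theorem 4.3.** *Let $0<\alpha<2$ and $\varepsilon>0$. There exist $n$, two $H_+$-matrices $A,B\in\mathbb R^{n\times n}$ with unit diagonals, and $q\in\mathbb R^n$ such that the following hold for $\Omega=D_AD_B^{-1}=I$.*

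*(a) We have $\nu<4/\alpha-2+\varepsilon$. If $\alpha\ge1$, then also $\hat\nu<2/\alpha-1+\varepsilon$.*

*(b) For every right-hand side the HLCP has exactly one solution. Forward and backward MSOR with parameter $\alpha$ both converge to it from every initial vector. Their errors are $O(k^n|1-\alpha|^k)$ if $\alpha\ne1$, and vanish after $n$ sweeps if $\alpha=1$.*

*(c) For the right-hand side $q$, TMSOR converges from every initial vector. Outside a set of initial vectors of Lebesgue measure zero, its limit is one of two attracting false limits. At both of them $z\ne z^*$ and $\rho(\Phi')\le(1-\alpha)^2$.*

The graph of the matrices will be a ring. One part of the ring blocks errors when all sweeps run forward, and another blocks them when all sweeps run backward. Under alternating sweeps, errors pass through both parts and obey (2).

*Proof.* Put $\kappa=2-\alpha=1+b$, so that $\kappa\alpha=1-b^2$. We prescribe $G$, $H$ and a vector $x^*$, and set
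$$A=I-G-H,\qquad B=I-G+H,\qquad\gamma q=Cx^*+E|x^*| .$$

**Step 1. Edges and cells.** An edge $j\to i$ with weights $(g,h)$ means that $G_{ij}=g/\alpha$ and $H_{ij}=h/\alpha$. All other entries are zero. Let $e(t)$ be the error after $t$ sweeps, and put
$$\psi_j(s)=|s+x_j^*|-|x_j^*|,\qquad\text{so that }|\psi_j(s)|\le|s| .$$
By (4),
$$e_i(t)-be_i(t-1)=\sum_{j\to i}\big[g\,e_j(t')+h\,\psi_j(e_j(t-1))\big].\tag{5}$$
Here $t'=t$ if sweep $t$ updates $j$ before $i$, and $t'=t-1$ otherwise. We call the right side of (5) the *input* of node $i$. In TMSOR, odd sweeps run forward and even sweeps run backward.

A sequence is *negligible* if it is $O(t^r|b|^t)$ for some $r$. For $b=0$ this means that it is eventually zero. A node with negligible input has negligible error.

A *difference edge of weight $\omega$* has $(g,h)=(-\omega,\ \omega\operatorname{sign}x_j^*)$. When $|e_j(t-1)|\le|x_j^*|$, its contribution to (5) is
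$$\omega\big(e_j(t-1)-e_j(t)\big)\ \text{ if $j$ is updated before $i$},\qquad0\ \text{ otherwise}.\tag{6}$$

A *cell of type $(g_1,g_2)$* consists of three consecutively numbered nodes. An edge into the cell stands for three equal edges, one into each node. In addition, the middle node, called the *centre*, receives an edge $(g_1,0)$ from the lower node and an edge $(g_2,0)$ from the upper node.

Let $a(t)$ be the common external input of a cell. Up to negligible terms, the two outer nodes have the same error $s(t)$, and $s(t)-bs(t-1)=a(t)$. Substitution gives the input of the centre, again up to negligible terms.

*Table 1: Input of the centre of a cell.*

| Type | Forward sweep | Backward sweep |
|---|---|---|
| $(-1,b)$ | $0$ | $\kappa(s(t)-s(t-1))$ |
| $(b,-1)$ | $\kappa(s(t)-s(t-1))$ | $0$ |
| $(b,-b)$ | $a(t)+b(s(t)-s(t-1))$ | $\alpha s(t)$ |

This table holds for every $x^*$.

**Step 2. The ring.** Let $N\ge3$ be odd and let $1<\Gamma\le2$. Take single nodes $l_0,\dots,l_N$ and $o$. Take a cell $\mathcal C_1$ of type $(-1,b)$, a cell $\mathcal C_2$ of type $(b,-1)$, and two cells $\mathcal C_\pm$ of type $(b,-b)$. Denote their centres by $c_1,c_2,c_\pm$. Number the nodes in the order
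$$l_1,l_3,\dots,l_N,\quad\mathcal C_+,\ \mathcal C_-,\ \mathcal C_2,\ \mathcal C_1,\quad o,\quad l_0,l_2,\dots,l_{N-1}.$$
Put $x^*_{c_\pm}=\pm1$, $x_o^*=-\Lambda$, and $x_i^*=\Lambda$ at all other nodes, with $\Lambda>0$ chosen below. There are five groups of edges:

1. $c_\pm\to l_0$, with weights $(0,\pm\Gamma(1-b^2)/2)$.
2. $l_{j-1}\to l_j$ for $1\le j\le N$. These are difference edges of weight $\kappa$ if $\alpha<1$, and have weights $(0,\kappa)$ if $\alpha\ge1$.
3. $l_{N-2}\to\mathcal C_1$ and $l_N\to\mathcal C_1$, difference edges of weight $\kappa/2$.
4. $c_1\to o$ and $o\to\mathcal C_2$, difference edges of weight $\kappa$.
5. $c_2\to\mathcal C_\pm$, difference edges of weight $\kappa/\alpha$.

Deleting group 1 leaves an acyclic graph. Along it, define
$$\beta_{l_0}=\frac2{1-|b|},\qquad\beta_i=\frac1{1-|b|}\sum_{j\to i}(|g|+|h|)\beta_j\quad(i\ne l_0).$$
Let $\Lambda$ be an integer larger than every $\beta_i$.

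**Step 3. Proof of (a) and of the $H_+$ property.** Every cycle uses the edge $c_1\to o$, on which $P=G+H$ vanishes. Every cycle also uses an edge leaving $o$, on which $Q=G-H$ vanishes. Thus $|P|$ and $|Q|$ are nilpotent, and $A,B$ are $H_+$-matrices.

Every cycle contains the path from $l_0$ to $l_{N-2}$. On this path the entries of $|P|+|Q|$ equal $2\kappa/\alpha$. Since no two cycles are disjoint, the characteristic equation for the Perron root is
$$1=\Big(\frac{2\kappa}{\alpha\nu}\Big)^{N-2}V(1/\nu).$$
The polynomial $V$ sums the weighted paths from $l_{N-2}$ to $l_0$ by length. Its coefficients are nonnegative, independent of $N$, and bounded for $\Gamma\le2$. Hence $\nu<2\kappa/\alpha+\varepsilon$ for large $N$, uniformly in $\Gamma$.

If $\alpha\ge1$, the entries of $\max(|P|,|Q|)$ on the same path equal $\kappa/\alpha$, and the same argument bounds $\hat\nu$. This proves (a), and we now fix $N$.

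**Step 4. Proof of (b).** Take any right-hand side, and consider the equation $x=Gx+H|x|+f$. In the row of $c_1$, eliminate the two outer nodes of $\mathcal C_1$. The common external term then has coefficient $1+(-1+b)/\alpha=0$. So $x_{c_1}$ is determined by $f$ alone. Every cycle passes through $c_1$, and the remaining components follow uniquely by substitution.

Write (5) for the error relative to this solution. If all sweeps run forward, Table 1 shows that $e_{c_1}$ is negligible. More precisely, it is $O(t|b|^t)$, and it vanishes for $t\ge1$ if $b=0$. Now traverse the other nodes in acyclic order, using $|\psi_j(s)|\le|s|$. Each node adds at most one power of $t$, or one sweep if $b=0$. For backward sweeps, start from $c_2$ instead. This proves (b).

**Step 5. Reduction of TMSOR to (2).** Return to the prescribed $x^*$. The cells $\mathcal C_\pm$ have the same external input, so $e_{c_+}-e_{c_-}$ is negligible. Up to a negligible term, the input of $l_0$ is therefore
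$$\Gamma(1-b^2)\operatorname{sat}(e_{c_+}(t-1)),$$
which has modulus at most $2$. It follows that $\limsup|e_i(t)|\le\beta_i<\Lambda$ for all $i$. From some time on, all edges in groups 2–5 thus act linearly, and (6) applies. For the rest of this step we omit negligible terms.

Let $\zeta$ denote delay by one sweep. Call a node *odd* or *even* if its input is supported on times of that parity. Let $v$ be its error at those times, extended by zero to the other times. By (5),
$$v=(1-b^2\zeta^2)^{-1}(\text{input}),\qquad e=(1+b\zeta)v .$$
At times of the opposite parity, $e(t-1)-e(t)=\alpha v(t-1)$. A difference edge of weight $\kappa$ acting at those times therefore produces a node of the opposite parity, and multiplies $v$ by
$$R=\frac{(1-b^2)\zeta}{1-b^2\zeta^2}.$$
The coefficients of $R$ are nonnegative and sum to one.

By the chosen numbering, group 5 acts at even times. So the outer nodes of $\mathcal C_\pm$ are even; let $v_\pm$ be their sequence $v$. By the last row of Table 1, the centre has input $\alpha(1-b\zeta)v_\pm$. Hence $u:=e_{c_+}=\alpha v_+$ is supported on even times. Consequently $l_0$ is odd, and
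$$v_{l_0}=\Gamma R\operatorname{sat}(u).$$

Group 3 acts at odd times, so the outer nodes of $\mathcal C_1$ are odd. We claim that their sequence $v$ is $Wv_{l_0}$, where $W$ is a series in $\zeta^2$ with nonnegative coefficients summing to one, and with positive coefficients at $\zeta^{N-1}$ and $\zeta^{N+1}$.

If $\alpha<1$, the parities of the $l_j$ alternate, and $W=\frac12(R^{N-1}+R^{N+1})$.

If $\alpha\ge1$, then $b\le0$ and $e_{l_j}=\big(\kappa\zeta/(1-b\zeta)\big)^j(1+b\zeta)v_{l_0}$. Put $\xi=-\zeta$ and $Y=(1-|b|)\xi/(1-|b|\xi)$. Since $N$ is odd, (6) shows that $(1-b^2\zeta^2)W$ is the even part of
$$\tfrac12(1-|b|)(1+\xi)(1+|b|\xi)\big(Y^{N-2}+Y^N\big).$$
This series has nonnegative coefficients in $\xi$, and those of $\xi^{N-1}$ and $\xi^{N+1}$ are positive. Its values at $\xi=1$ and $\xi=-1$ are $2(1-b^2)$ and $0$. The claim follows.

The remaining stages are given by (6) and Table 1.

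*Table 2: Propagation from the outer nodes of $\mathcal C_1$.*

| Stage | Parity | Factor applied to $v$ |
|---|---|---|
| $c_1$ | even | $-R$ |
| $o$ | odd | $R$ |
| outer nodes of $\mathcal C_2$ | even | $R$ |
| $c_2$ | odd | $-R$ |
| outer nodes of $\mathcal C_\pm$ | even | $R/\alpha$ |

Going once around the ring gives
$$u=\Gamma R^6W\operatorname{sat}(u).\tag{7}$$
Thus $u_k=e_{c_+}(2k)$ satisfies (2) with $p(\zeta^2)=R^6W$. This $p$ does not depend on $\Gamma$, and it meets the hypotheses of Lemma 2.3.

Take $\Gamma$ close enough to $1$ for that lemma. Then $u_k$ tends to $0$, $\Gamma$ or $-\Gamma$. Applying (5) along the acyclic graph of Step 2, we see that every component of $e(t)$ converges along even times and along odd times. The limits depend only on $\lim u_k$, and they vanish if $\lim u_k=0$. Hence TMSOR converges from every initial vector, to $x^*$ or to one of at most two other points.

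**Step 6. The three fixed points.** Consider sequences indexed by $\mathbb Z$ that are bounded as $t\to-\infty$. Among them each node equation has a unique solution, and the linear computations of Step 5 hold exactly.

Let $u$ equal $\pm\Gamma$ at even times and $0$ at odd times, and give $l_0$ the input $\Gamma(1-b^2)\zeta\operatorname{sat}(u)$. The responses of all nodes have period two and are bounded by the $\beta_i$. Since $p(1)=1$, the response at $c_+$ and $c_-$ is again $u$. We obtain two fixed points of $\Phi$. At both of them $x_{c_+}=1\pm\Gamma$, whereas $x^*_{c_+}=1$, so $z\ne z^*$. No component vanishes at either half-step.

Linearize (5) at one of these points. At even times $x_{c_+}$ and $x_{c_-}$ have the same sign, so group 1 transmits only the negligible difference of their perturbations. At odd times both perturbations are themselves negligible, as in Step 5. Hence every solution of the linearized system is negligible, and $\rho(\Phi')\le b^2$. Both points are attracting false limits.

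The vector $x^*$ has no zero entry, so $\Phi$ is affine near it. The linearization there is (7) with $\operatorname{sat}$ replaced by the identity. There is $\lambda>1$ with $\Gamma p(1/\lambda)=1$, and $u_k=\lambda^k$ gives a growing solution. Thus the stable subspace $S$ of $\Phi'(x^*)$ is proper.

It remains to choose $\Gamma$ so that the set $Z$ of initial vectors converging to $x^*$ has measure zero.

**Step 7. The set $Z$ for $\alpha\ne1$.** By (4), each affine piece of $\Phi$ has a determinant of the form
$$\det(bI+\alpha U+\alpha H\Sigma)\,\det(bI+\alpha L+\alpha H\Sigma').$$
This is a polynomial in $\Gamma$. At $\Gamma=0$ the graph is acyclic, so its value there is $b^{2n}\neq0$. After excluding finitely many values of $\Gamma$, all pieces are invertible, and preimages of null sets under $\Phi$ are null. Since $Z\subset\bigcup_k\Phi^{-k}(x^*+S)$, the set $Z$ is null.

**Step 8. The set $Z$ for $\alpha=1$.** Here $b=0$ and the argument of Step 7 does not apply. Take $\Gamma=r/(r-1)$ with $r$ a sufficiently large odd prime. All coefficients in (5) are then rational.

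For every initial vector, (5) gives the following exact relations. The error $e_{c_1}$ vanishes at odd $t\ge1$. The errors $e_o$ and $e_{c_2}$ vanish at even $t\ge2$. We have $e_{c_+}=e_{c_-}$ for $t\ge1$, and both vanish at odd $t\ge3$. Moreover,
$$u_{k+2}=\chi(e_{c_1}(2k))\quad(k\ge0),\qquad\chi=\psi_{c_2}\circ\psi_o\circ\psi_{c_1},\tag{8}$$
$$e_{c_1}(2k)=\tfrac12\sum_{j\in\{l_{N-2},\,l_N\}}\big[\psi_j(e_j(2k-1))-\psi_j(e_j(2k-2))\big]\quad(k\ge1).$$
The function $\chi$ has slopes $\pm1$, and $\chi(s)=-s$ for $|s|\le\Lambda$. Also $e_{l_j}(t)=\Gamma\operatorname{sat}(e_{c_+}(t-j-1))$ for $t\ge j+2$. With $d=(N+5)/2$, these relations give
$$u_{k+d+1}=\tfrac\Gamma2\big(\operatorname{sat}(u_k)+\operatorname{sat}(u_{k+1})\big)\qquad(k\ge1).\tag{9}$$

Suppose that $u_k$ is eventually zero. Then (9), read backwards, gives $u_k=0$ for all $k\ge1$. By (8), $e_{c_1}(0)$ is one of the finitely many zeros of $\chi$. So this happens only on a null set of initial vectors.

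Now suppose that $Z$ has positive measure. Then there are $m\ge1$ and a subset $Z'\subset Z$ of positive measure with two properties. First, $|u_k|<1$ for all $k\ge m$. Second, $(u_m,\dots,u_{m+d})=F(x^{(0)})$ for a single affine map $F$ with rational coefficients.

On $Z'$ the recurrence (9) is linear from $k=m$ on. Hence $F$ maps $Z'$ into the stable subspace $S'$ of its companion matrix. Since $Z'$ has positive measure, $F(\mathbb R^n)\subset S'$.

Up to a constant factor, the characteristic polynomial of the companion matrix is
$$2(r-1)\lambda^{d+1}-r\lambda-r .$$
It has a root greater than one, so $S'$ is proper. It is irreducible over $\mathbb Q$ by Eisenstein's criterion. Every nonzero rational vector is therefore cyclic for the companion matrix, and cannot lie in the proper invariant subspace $S'$. Thus $F$ vanishes on $\mathbb Q^n$, and hence everywhere. So $u_k$ is eventually zero on $Z'$, a contradiction. This completes the proof of (c). □

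**Remark 4.4.** Both bounds in Corollary 4.2 are therefore optimal, even among uniquely solvable $H_+$ problems on which both one-step methods converge.

For $\alpha>1$ and small $\varepsilon$ we have $\hat\nu<1$. A positive diagonal similarity, which only rescales the iterates, then makes the row sums of $\max(|P|,|Q|)$ less than one. A small increase of $\Omega$ gives all the hypotheses of case (1) of [8, Corollary 4.4], and the attracting false limits persist. Thus an extension of that corollary to any $\alpha>1$ would admit convergence to a wrong answer.

**Remark 4.5.** The matrices of Theorem 4.3 are nonsymmetric, and their order grows as $\varepsilon\to0$. For $\alpha\le1$ and $\Omega=D_AD_B^{-1}$, some asymmetry is necessary. Indeed, if $A$ and $B\Omega$ are symmetric $H_+$-matrices, then $|P|$ and $|Q|$ are symmetrized by the same diagonal similarity. This gives $\nu\le\rho(|P|)+\rho(|Q|)<2$, and Corollary 4.2(i) applies.

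### 4.3. Attracting false limits for ordinary matrices

Attracting false limits also occur without any special construction.

**Theorem 4.6.** *Let $A,B$ have positive diagonals and let $\Omega=D_AD_B^{-1}$. Suppose that $H\ge0$, and that some $v>0$ satisfies $Hv=\sigma v$ with $0<\sigma\le\frac17$ and $|G|v\le\frac17v$. Then for every $\alpha>\alpha^*$ sufficiently close to $\alpha^*$, TMSOR has an attracting false limit for all $q$ in a nonempty open set.*

*The hypotheses hold if $B=I$ and $A$ is any irreducible $M$-matrix of order at least two whose Jacobi matrix has spectral radius at most $2/7$.*

*Proof.* Here $\sigma=\rho(H)=\rho_0(H)$ is the number in Theorem 4.1. Let $\delta=2/\alpha-1\in(0,\sigma)$, and take
$$x=(\sigma-\delta)v>0,\qquad y=-(\sigma+\delta)v<0 .$$
Then $\delta(y-x)=-H(|y|-|x|)$. By the proof of Theorem 4.1, $x$ is a false limit for some $q$.

Write $(I-\alpha L)^{-1}=I+X$ and $(I-\alpha U)^{-1}=I+Y$, and put $\kappa=2-\alpha$. By (4), $\Phi'(x)$ is similar to
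$$J=\big[bI-\alpha H+(\kappa I-\alpha H)X\big]\big[bI+\alpha H+(\kappa I+\alpha H)Y\big].$$
We estimate $J$ at $\alpha=\alpha^*$, in the operator norm induced by $\max_i|x_i|/v_i$. There $\|\alpha H\|=\kappa\le\frac14$ and $|b|=1-\kappa$. Moreover,
$$\|X\|,\|Y\|\le\eta:=\frac{\alpha}{7-\alpha}=\frac{2-\kappa}{5+\kappa}.$$
Since $(bI-\alpha H)(bI+\alpha H)=b^2I-\alpha^2H^2$, we obtain
$$\|J\|\le(1-\kappa)^2+\kappa^2+4\kappa\eta+4\kappa^2\eta^2=1-2\kappa\big(1-\kappa-2\eta-2\kappa\eta^2\big).$$
Both $\kappa+2\eta$ and $2\kappa\eta^2$ increase on $(0,\frac14]$, and their sum at $\kappa=\frac14$ is $\frac{35}{36}$. Hence $\|J\|<1$ at $\alpha^*$, and by continuity also for nearby $\alpha$. The false limit is attracting, so it persists for nearby $q$.

In the case $B=I$ we have $G=H=P/2$, and we take the Perron vector of $P$ for $v$. □

## 5. Examples

Both examples use $\Omega=D_AD_B^{-1}$ and $\gamma=2$, as in the experiments of [8]. All values are obtained by exact calculation.

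**Example 5.1.** Let
$$A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad B=I,\qquad q=\begin{pmatrix}-11\\-6\end{pmatrix},\qquad\alpha=\frac53 .$$
Here $\nu=\frac12$ and $\alpha^*=\frac85$. The unique solution is $z^*=0$, $w^*=(11,6)^T$.

The forward sweep maps $(1,1)^T$ to $(-9,-9)^T$, and the backward sweep maps it back. For $x\ge0$ and $y\le0$, the linear parts of the two sweeps are
$$J_1=\begin{pmatrix}-\frac23&\frac56\\[2pt]\frac5{36}&-\frac{23}{72}\end{pmatrix},\qquad
J_2=\begin{pmatrix}-\frac23&-\frac{25}{36}\\[2pt]0&-\frac23\end{pmatrix}.$$
We have $\|J_1\|_\infty=\frac32$ and $\|J_2J_1\|_\infty=\frac{589}{864}<1$. Hence $y<0$ whenever $x\in[0,2]^2$, and $\Phi$ contracts this square towards $(1,1)^T$.

The square contains both the zero vector and the initial vector $(2,2)^T$ used in [8]. From either of them, TMSOR converges linearly to $z=(1,1)^T$, $w=0$. The residual of this answer is $(12,7)^T$.

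**Example 5.2.** Consider the three test pairs of [8], of order $m^2$, with the shifts $0$ and $4$ used in its tables. In each case $H\ge0$, so $\sigma=\rho(H)$. In the first two cases,
$$H=\tfrac1{16}I\otimes T+\tfrac18T\otimes I,$$
with $T=\operatorname{tridiag}(1,0,1)$ and $T=\operatorname{tridiag}(\frac32,0,\frac12)$, respectively. In the third case $H$ is strictly upper triangular. With $c_m=\cos\frac\pi{m+1}$, Theorem 4.1 gives Table 3.

*Table 3: The values $\alpha\in(0,2)$ for which some right-hand side has a false limit.*

| Matrices from [8] | $\sigma$ | Values of $\alpha$ | $\alpha^*$ as $m\to\infty$ |
|---|---|---|---|
| Example 5.1 | $3c_m/8$ | $\alpha\ge16/(8+3c_m)$ | $16/11\approx1.455$ |
| Example 5.2 | $3\sqrt3\,c_m/16$ | $\alpha\ge32/(16+3\sqrt3\,c_m)$ | $\approx1.510$ |
| Example 5.3 | $0$ | none | $2$ |

The table asserts that false limits exist; we do not claim that they are attracting for these matrices. The TMSOR parameters $\alpha\le1.2$ reported in [8] lie below all three thresholds, so those runs could not have converged to a wrong answer. For the first two pairs, no TMSOR convergence theorem with this $\Omega$ that covers all right-hand sides and initial vectors can reach $\alpha^*$.
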